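# The Cost of Truncating the Wiener–Kolmogorov Predictor: Fractional Noise Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two next-step predictors based on $k$ observations of a stationary series: the truncated Wiener–Kolmogorov predictor and the best AR($k$) predictor. Let $\tau_k$ and $\delta_k$ be their relative excess mean-squared errors. Under the single assumption $\delta_k\sim d^2/k$, with $0<d<1/2$, we prove that $\limsup\tau_k/\delta_k\le\tan(\pi d)/(\pi d)$. This bound is the limit for fractionally integrated noise, and we find all the processes whose ratio converges to it. We also show that truncation keeps the optimal rate whenever $\limsup k\delta_k<1/4$, and that the infinite autoregressive representation converges in mean square whenever $\limsup k\delta_k<1$. Both thresholds are sharp.

---

The Wiener–Kolmogorov predictor uses the whole past of a series. With only $k$ observations, one may replace the missing values by zero, or solve the Yule–Walker equations of order $k$. Godet (2007) compared these two methods under long memory. For fractionally integrated noise F($d$) she found that both excess errors have order $k^{-1}$, and that the loss due to truncation grows as $d$ approaches $1/2$. We ask how much of this comparison is due to the fractional model. *If we know only the error of the best AR($k$) predictor, how bad can truncation be?*

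Much is known about each error within given models. The optimal excess error has order $k^{-1}$ for spectral densities with finitely many algebraic singularities (Ibragimov and Solev, 1968). It is equivalent to $d^2/k$ for FARIMA processes and related regularly varying models (Inoue, 2002, 2008), and for fractional Gaussian noise (Chigansky and Kleptsyna, 2025). For truncation, Godet obtains the bound $\mathrm O(k^{-1+\gamma})$, for all $\gamma>0$, from pointwise bounds on both the autoregressive and the moving average coefficients. For fractional models see also Bondon and Palma (2007) and Palma (2007).

For a general process the truncation error need not tend to zero. The classical sufficient conditions concern the spectral density (Wiener and Masani, 1958; Helson and Szegő, 1960; Bloomfield, 1985). Our main results assume nothing about the shape of the spectral density or of the coefficients. We know of no earlier bound for the truncation error in terms of the optimal errors alone.

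Section 1 fixes the notation. In Section 2 we write the truncation error as a series with nonnegative coefficients in the partial autocorrelations, and deduce a comparison theorem. Section 3 contains the two thresholds and the sharp constant. The technical lemmas are proved in the Appendix.

## 1 Model

Let $(X_n)_{n\in\mathbb Z}$ be a real, centred, weakly stationary and nondeterministic process. We scale it so that its innovations $\varepsilon_n$ have variance 1. Its Wold decomposition is
$$X_n=\sum_{j\ge0}b_j\varepsilon_{n-j}+D_n,\qquad b_0=1,$$
where the deterministic part $(D_n)$ may be zero. Put $b(z)=\sum b_jz^j$ and $A(z)=1/b(z)=\sum a_jz^j$. We do not assume that $\sum_ja_jX_{n-j}$ converges.

Given $X_1,\dots,X_k$, the truncated predictor of $X_{k+1}$ is $-\sum_{j=1}^ka_jX_{k+1-j}$. The best AR($k$) predictor is the orthogonal projection $\widehat X_k(1)$ of $X_{k+1}$ on the span of the observations. For $k\ge0$, the errors of these predictors are
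$$e_k=\sum_{j=0}^ka_jX_{k+1-j},\qquad \eta_k=X_{k+1}-\widehat X_k(1).$$
The $\eta_k$ are orthogonal. We put $v_k=\mathbb E\eta_k^2$ and define the excess errors
$$\tau_k=\mathbb Ee_k^2-1=\mathbb E(e_k-\varepsilon_{k+1})^2,\qquad \delta_k=v_k-1=\mathbb E(\eta_k-\varepsilon_{k+1})^2 .$$
Thus $\delta_k\le\tau_k$ and $\delta_k\to0$. The representation $\varepsilon_n=\sum_{j\ge0}a_jX_{n-j}$ holds in mean square if and only if $\tau_k\to0$.

Write $\eta_k=A_k(B)X_{k+1}$, where $B$ is the backward shift, and put $A_k^*(z)=z^kA_k(1/z)$. Let $(\alpha_n)_{n\ge1}$ be the partial autocorrelations. The Durbin–Levinson recursion (Brockwell and Davis, 1991) reads $A_0=1$ and
$$A_n=A_{n-1}-\alpha_nzA^*_{n-1},\qquad A_n^*=zA^*_{n-1}-\alpha_nA_{n-1},\qquad v_n=(1-\alpha_n^2)v_{n-1}. \tag{1}$$
With $R_k=\sum_{n>k}\alpha_n^2$, it follows that
$$v_k=\prod_{n>k}(1-\alpha_n^2)^{-1},\qquad R_k\le\delta_k\le v_kR_k. \tag{2}$$
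By Verblunsky's theorem (Simon, 2005), every square-summable sequence in $(-1,1)$ is the partial autocorrelation sequence of such a process.

For $d<1/2$, the process F($d$) is defined by $b(z)=(1-z)^{-d}$ and $D_n=0$. It satisfies
$$\alpha_n=\frac d{n-d},\qquad k\delta_k\to d^2. \tag{3}$$
Hosking (1981) gives this formula for $\alpha_n$ when $|d|<1/2$. It extends to all $d<1/2$ because the autocorrelations $\prod_{i=1}^n(i-1+d)/(i-d)$ are rational in $d$.

## 2 The Truncated Wiener–Kolmogorov Predictor

We write $[P]_r$ for the power series $P$ truncated after degree $r$.

### 2.1 Truncation Error for Fractionally Integrated Noise

Set
$$C(d)=\frac{d\tan(\pi d)}{\pi}.$$
The following proposition is essentially known from the work on fractional models cited above. We include a proof because we need the exact constant. The constant printed in Godet (2007) equals $C(d)/2$, as the off-diagonal terms of a symmetric double sum are counted only once there.

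**Proposition 2.1.1.** *For F($d$), as $k\to\infty$:*

1. *$k\tau_k\to C(d)$ if $|d|<1/2$;*
2. *$\tau_k\sim\pi^{-2}k^{-1}\log k$ if $d=-1/2$;*
3. *$k^{2+2d}\tau_k$ has a finite positive limit if $d<-1/2$.*

*Proof.* We may take $d\neq0$. Let $P=[A]_k$. Since $(j+1)a_{j+1}=(j-d)a_j$, we have $(1-z)P'+dP=-(k+1)a_{k+1}z^k$. Therefore
$$(bP)'=-(k+1)a_{k+1}z^k(1-z)^{-d-1}.$$
Now $\tau_k$ is the sum of the squared coefficients of $bP-1$. Writing $(1-z)^{-d-1}=\sum\psi_lz^l$, we get
$$\tau_k=(k+1)^2a_{k+1}^2\sum_{l\ge0}\frac{\psi_l^2}{(k+1+l)^2}.$$
Here $(k+1)a_{k+1}\sim k^{-d}/\Gamma(-d)$, and $\psi_l\sim l^d/\Gamma(1+d)$ when $d>-1$. For $|d|<1/2$ the sum is equivalent to
$$\frac{k^{2d-1}}{\Gamma(1+d)^2}\int_0^\infty\frac{x^{2d}}{(1+x)^2}\,\mathrm dx=\frac{k^{2d-1}}{\Gamma(1+d)^2}\,\frac{2\pi d}{\sin 2\pi d}.$$
The identity $\Gamma(-d)\Gamma(1+d)=-\pi/\sin\pi d$ gives the first claim. For $d=-1/2$ the sum is equivalent to $\pi^{-1}k^{-2}\log k$. For $d<-1/2$ it is equivalent to $k^{-2}\sum\psi_l^2$, and this last series converges. ∎

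### 2.2 Truncation Error in Terms of the Partial Autocorrelations

A *chain of $m$ pairs above $j$* is a sequence of integers $j<n_1<\dots<n_{2m}$. Its *gap* is $\sum_{i=1}^m(n_{2i}-n_{2i-1})$. For a square-summable sequence $\alpha$, and for $j\ge0$ and $t\ge1$, define
$$u^{(m)}_{j,t}(\alpha)=\sum\alpha_{n_1}\cdots\alpha_{n_{2m}},\qquad u_{j,t}(\alpha)=\sum_{m=1}^tu^{(m)}_{j,t}(\alpha).$$
The first sum runs over the chains of $m$ pairs above $j$ with gap $t$. The empty chain gives $u_{j,0}=1$.

These series converge absolutely. Indeed, there are finitely many choices of the differences $g_i=n_{2i}-n_{2i-1}$, and $\sum_n|\alpha_n\alpha_{n+g_i}|\le\sum_n\alpha_n^2$.

**Theorem 2.2.1.** *For every process of Section 1 and every $k\ge0$,*
$$e_k=\sum_{j=0}^ku_{j,k-j}(\alpha)\,\eta_j .$$
*Consequently*
$$\tau_k=\delta_k+\sum_{j=0}^{k-1}v_j\,u_{j,k-j}(\alpha)^2. \tag{4}$$

Such sums over chains form the usual expansion of a product of Szegő transfer matrices; see Tao and Thiele (2012). The triangular matrix $(\sqrt{v_j}\,u_{j,k-j})$ is a form of the transformation operator that Golinskii, Kheifets, Peherstorfer and Yuditskii (2011) use to describe the Helson–Szegő class. What matters here is that its columns give the truncation errors, and that the expansion contains no minus sign.

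*Proof.* Fix $N>k$, and let $\alpha^N$ be $\alpha$ with the terms of index greater than $N$ replaced by zero. Define polynomials by $U_N=1$, $V_N=0$ and
$$U_{j-1}=U_j+\alpha_jV_j,\qquad V_{j-1}=z(V_j+\alpha_jU_j).$$
Then $V_j=\sum_{j<n\le N}\alpha_nz^{n-j}U_n$, so that
$$U_{j-1}=U_j+\sum_{j<n\le N}\alpha_j\alpha_nz^{n-j}U_n .$$
A chain above $j-1$ either lies above $j$ or begins with a pair $(j,n)$. Downward induction therefore gives $U_j=\sum_tu_{j,t}(\alpha^N)z^t$.

By (1), any two polynomials $P$ and $Q$ satisfy
$$PA_j-QA_j^*=(P+\alpha_jQ)A_{j-1}-z(Q+\alpha_jP)A_{j-1}^*. \tag{5}$$
Hence $U_jA_j-V_jA_j^*$ does not depend on $j$, and $A_N=U_0-V_0$. For $0\le j\le k$ put
$$W_j=[U_j]_{k-j}A_j-[V_j]_{k-j}A_j^* .$$
We have $W_0=[A_N]_k$ and $W_k=A_k$. For $j\ge1$, (5) gives
$$W_j=[U_{j-1}]_{k-j}A_{j-1}-[V_{j-1}]_{k-j+1}A^*_{j-1}=W_{j-1}-u_{j-1,k-j+1}(\alpha^N)\,z^{k-j+1}A_{j-1}.$$
Summing over $j$, we obtain
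$$[A_N]_k=\sum_{j=0}^ku_{j,k-j}(\alpha^N)\,z^{k-j}A_j .$$

Let $N\to\infty$. The squared coefficients of $A_Nb-1$ sum to at most $\delta_N$, so $A_N\to A$ coefficient by coefficient. Also $u_{j,t}(\alpha^N)\to u_{j,t}(\alpha)$ by absolute convergence. Replacing $z$ by $B$ and applying the limiting identity to $X_{k+1}$ gives the first claim. Formula (4) follows by orthogonality. ∎

This theorem yields a comparison valid for every $k$. Let $\mathcal H$ be the closed span of $\{X_n:n\le0\}$. Let $\rho$ be the supremum of the correlations between an element of $\mathcal H$ and a linear combination of the $X_n$, $n\ge1$.

**Theorem 2.2.2.** *Let $X$ and $X'$ be two processes such that $|\alpha_n|\le\alpha_n'$ for all $n$. Then $\rho\le\rho'$, and for all $k$*
$$\tau_k-\delta_k\le\tau_k'-\delta_k',\qquad\tau_k\le\tau_k' .$$
*In particular, suppose that $|\alpha_n|\le d/(n-d)$ for all $n$, with $0<d<1/2$. Then $\tau_k$ never exceeds its value for F($d$), and*
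$$\rho\le\sin\pi d,\qquad \tau_k\le\frac{\delta_k}{\cos^2\pi d}\quad\text{for all }k .$$

*Proof.* We have $v_j\le v_j'$ by (2), and $|u_{j,t}(\alpha)|\le u_{j,t}(\alpha')$. The comparison of the errors follows from (4).

Since $[A]_kb=1+\mathrm O(z^{k+1})$, we have $e_k-\varepsilon_{k+1}\in\mathcal H$. A finite combination of the $X_n$, $n\ge1$, can be written $Y=\sum y_ke_k$, and its squared distance to $\mathcal H$ is then $\sum y_k^2$. By Theorem 2.2.1,
$$\frac1{1-\rho^2}=\sup_{\sum y_k^2=1}\ \sum_jv_j\Big(\sum_{k\ge j}u_{j,k-j}(\alpha)y_k\Big)^2,$$
where $y$ has finite support and both sides may be infinite. Replacing $y_k$ by $|y_k|$ shows that $\rho\le\rho'$.

For F($d$) we use the argument of Helson and Szegő (1960). Take finite combinations of the past and of the future, both of variance 1. Their covariance is the mean over the unit circle of $F\bar b/b$, for some $F\in H^1$ with $F(0)=0$ and $\|F\|_1\le1$. Subtracting a constant from $\bar b/b$ does not change this mean. The argument of $\bar b/b$ lies in $[-\pi d,\pi d]$, so $|\bar b/b-\cos\pi d|\le\sin\pi d$. Hence $\rho'\le\sin\pi d$.

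Finally, take $Z=e_k-\varepsilon_{k+1}\in\mathcal H$ and $Y=e_k-\eta_k$. Then
$$\delta_k=\mathbb E(Z-Y)^2\ge(1-\rho^2)\,\mathbb EZ^2=(1-\rho^2)\tau_k .\qquad∎$$

### 2.3 Conclusion

For partial autocorrelations of given sizes, truncation is most costly when they are all nonnegative. This does not yet answer our question. The relation $\delta_k\sim d^2/k$ controls only the tail sums $R_k$, and it allows $n|\alpha_n|$ to be unbounded. In the next section we work with the tail sums alone.

## 3 Comparison with the Best AR($k$) Model

### 3.1 Rate of Convergence of the Truncation Error

**Theorem 3.1.1.** *Let $c=\limsup_{k\to\infty}k\delta_k$.*

1. *If $c<1/4$, there is a constant $M$, depending on the process, such that $\delta_k\le\tau_k\le M\delta_k$ for all $k$.*
2. *If $1/4\le c<\infty$, then $\tau_k=\mathrm O(k^{2\sqrt c-2+\gamma})$ for every $\gamma>0$.*

*In particular, if $c<1$ then $\varepsilon_n=\sum_{j\ge0}a_jX_{n-j}$ in mean square. The first conclusion can fail for $c=1/4$, and mean-square convergence can fail for $c=1$. The exponent $2\sqrt c-2$ cannot be lowered for any $c\ge1/4$.*

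The number $1/4$ is known to govern a different property. A bound $\sum_{n\le N}n\alpha_n^2\le c\log N+\mathrm O(1)$ with $c<1/4$ excludes a singular part in the spectral measure (Simon, 2003; see also Damanik, 2006). Our first lemma is a Cauchy–Schwarz step of the kind used in that literature.

We say that a nonnegative sequence $\beta$ satisfies condition $\mathrm H(p)$ if, for some $K$ and all integers $0\le i\le l$,
$$\sum_{n>i}\beta_n^2\le\frac K{i+1},\qquad\sum_{i<n\le l}\beta_n\le p\log\frac{l+1}{i+1}+K. \tag{6}$$
The sign $\lesssim$ denotes an inequality up to a constant depending only on $p$ and $K$.

**Lemma 3.1.1.** *If $p>\sqrt c$, the sequence $|\alpha|=(|\alpha_n|)$ satisfies $\mathrm H(p)$.*

**Lemma 3.1.2.** *Let $\beta$ satisfy $\mathrm H(p)$, with $p>0$.*

*(a) For all $j,T\ge0$,*
$$\sum_{t=0}^Tu_{j,t}(\beta)\lesssim\Big(\frac{j+1+T}{j+1}\Big)^p .$$

*(b) If $p>1/2$ and $0\le j<k$, then $u_{j,k-j}(\beta)\lesssim k^{p-1}(j+1)^{-p}$.*

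*(c) If $p<1/2$, $\kappa=1/2-p$ and $1\le J\le k$, then*
$$\sum_{j<J}u_{j,k-j}(\beta)^2\lesssim\sum_{s\ge1}\min(1,J/s)^\kappa\,\beta_{k+s}^2 .$$

The lemmas are proved in Sections 4.1 and 4.2.

*Proof of Theorem 3.1.1.* By (4),
$$\tau_k-\delta_k\le v_0\sum_{j<k}u_{j,k-j}(|\alpha|)^2 .$$
If $c<1/4$, choose $p\in(\sqrt c,1/2)$. Part (c) with $J=k$ bounds the sum by a constant times $R_k$, and $R_k\le\delta_k$.

If $c\ge1/4$, take any $p>\sqrt c$. Since $\sum_j(j+1)^{-2p}<\infty$, part (b) bounds the sum by a constant times $k^{2p-2}$. The term $\delta_k=\mathrm O(k^{-1})$ is smaller.

The claims of sharpness follow from (3) and Proposition 2.1.1, applied to F($-\sqrt c$). ∎

### 3.2 The Sharp Constant

We now assume that $k\delta_k$ converges.

**Theorem 3.2.1.** *Let $0<d<1/2$, and suppose that $k\delta_k\to d^2$. Then*
$$\limsup_{k\to\infty}k\tau_k\le C(d)=\frac{d\tan(\pi d)}{\pi}. \tag{7}$$
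*Moreover, $k\tau_k\to C(d)$ if and only if there are signs $\zeta,\omega\in\{-1,1\}$ such that*
$$\sum_{n>k}\Big(\alpha_n-\zeta\omega^n\frac dn\Big)^2=\mathrm o(k^{-1}). \tag{8}$$
*Every number in $[d^2,C(d)]$ is the limit of $k\tau_k$ for some process with $k\delta_k\to d^2$.*

The four sign patterns in (8) are those of F($d$), of F($-d$), and of these two processes multiplied by $(-1)^n$.

To prove the theorem we rescale (4). For $0<y<1$ and $j=\lfloor ky\rfloor$, put
$$f_k^{(m)}(y)=k\,u^{(m)}_{j,k-j}(\alpha),\qquad f_k=\sum_{m\ge1}f_k^{(m)} .$$
Then
$$k(\tau_k-\delta_k)=\int_0^1v_{\lfloor ky\rfloor}f_k(y)^2\,\mathrm dy. \tag{9}$$
Next we define the continuous analogues of these functions for the sequence $1/n$. Set
$$q(x,g)=\int_x^\infty\frac{\mathrm ds}{s(s+g)},\qquad w_1(y)=q(y,1-y).$$
For $m\ge2$ and $x\in\mathbb R^{2m-2}$, set $G(x)=\sum_{i<m}(x_{2i}-x_{2i-1})$ and
$$\Delta_m(y)=\{x:\ y<x_1<\dots<x_{2m-2},\ G(x)<1-y\},$$
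$$w_m(y)=\int_{\Delta_m(y)}q\big(x_{2m-2},\,1-y-G(x)\big)\prod_i\frac{\mathrm dx_i}{x_i}.$$
The function $q$ and each of the $m-1$ pairs contribute at most $1/y$, so $w_m(y)\le y^{-m}$. Finally, let $\Omega_\theta=\sum_{m\ge1}\theta^{2m}w_m$.

We call a sequence $(\gamma_n)$ *negligible* if
$$\sum_{k<n\le2k}|\gamma_n|\to0\qquad\text{and}\qquad k\,\sup_{g\ge1}\sum_{n>k}|\gamma_n\gamma_{n+g}|\to0 .$$
By the Cauchy–Schwarz inequality, this holds whenever $\sum_{n>k}\gamma_n^2=\mathrm o(k^{-1})$.

**Lemma 3.2.1.** *Suppose that $k\delta_k\to d^2$, with $0<d<1/2$.*

*(a) $|f_k^{(m)}(y)|\lesssim4^{-m}/y$ for all $k$, $m$ and $y$.*

*(b) $\lim_{h\to0}\limsup_{k}\int_0^hf_k^2=0$.*

*(c) $\limsup_k|f_k^{(m)}(y)|\le d^{2m}w_m(y)$ for all $m$ and $y$.*

*(d) If $(\alpha_n-\theta/n)$ is negligible for some $\theta\in[0,d]$, then $f_k^{(m)}(y)\to\theta^{2m}w_m(y)$ for all $m$ and $y$.*

This lemma is proved in Section 4.3.

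*Proof of Theorem 3.2.1.*

**Step 1: the upper bound.** Parts (a) and (c) give $\limsup|f_k|\le\Omega_d$ pointwise. The factor $v_{\lfloor ky\rfloor}$ is bounded by $v_0$ and tends to 1. On $[h,1]$ the integrand in (9) is uniformly bounded, so the reverse Fatou lemma applies. On $[0,h]$ we use (b). This yields
$$\limsup_k k(\tau_k-\delta_k)\le\int_0^1\Omega_d^2. \tag{10}$$
Under the hypothesis of (d), the same argument with dominated convergence gives
$$k(\tau_k-\delta_k)\to\int_0^1\Omega_\theta^2. \tag{11}$$
For $0<\theta<1/2$ we may apply (11) to F($\theta$), since there $\alpha_n-\theta/n=\mathrm O(n^{-2})$. Proposition 2.1.1 then evaluates the integral:
$$\int_0^1\Omega_\theta^2=C(\theta)-\theta^2. \tag{12}$$
This also holds for $\theta=0$. Now (7) follows from (10) and (12).

**Step 2: condition (8) is sufficient.** Replacing $\alpha_n$ by $\zeta\omega^n\alpha_n$ multiplies $u_{j,t}$ by $\omega^t$. It therefore changes neither $\delta_k$ nor $\tau_k$, and we may take $\zeta=\omega=1$. Then (11) and (12) apply with $\theta=d$.

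**Step 3: condition (8) is necessary.** Suppose that $k\tau_k\to C(d)$. We first show that the term $m=1$ is asymptotically extremal. Put
$$L_k=\big(d^2w_1-|f_k^{(1)}|\big)^+ .$$
Parts (a) and (c) give $\limsup(|f_k|+L_k)\le\Omega_d$, and hence $\limsup(f_k^2+L_k^2)\le\Omega_d^2$. Also $L_k\le\Omega_d$, which is square integrable. The argument for (10) therefore gives
$$\limsup_k\Big(k(\tau_k-\delta_k)+\int_0^1L_k^2\Big)\le\int_0^1\Omega_d^2 .$$
By our assumption and (12), $\int_0^1L_k^2\to0$.

Since $kR_k\to d^2$, for $y>0$ and for bounded piecewise continuous $\varphi$ we have
$$k\sum_{n>yk}\alpha_n^2\,\varphi(n/k)\to d^2\int_y^\infty\varphi(x)\frac{\mathrm dx}{x^2}. \tag{13}$$
Put $\xi_n=n\alpha_n/d$. For $1\le t\le k$, let $\sigma_t\in\{-1,1\}$ be the sign of $u^{(1)}_{k-t,t}(\alpha)$, with an arbitrary choice at zero; it also depends on $k$. With $j=\lfloor ky\rfloor$ and $t=k-j$, define
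$$E_k(y)=kd^2\sum_{n>j}\frac{(\xi_{n+t}-\sigma_t\xi_n)^2}{n(n+t)} .$$
Expanding the square gives
$$E_k(y)=k\sum_{n>j}\Big(\frac{n+t}{n}\alpha_{n+t}^2+\frac n{n+t}\alpha_n^2\Big)-2|f_k^{(1)}(y)| .$$
By (13), the first term tends to $2d^2w_1(y)$. Thus $0\le E_k(y)\le2L_k(y)+\mathrm o(1)$ for each $y$, and $E_k\to0$ in measure.

Now let
$$S_k(t)=\frac1k\sum_{k<n\le4k}(\xi_{n+t}-\sigma_t\xi_n)^2,\qquad1\le t\le k .$$
These quantities are uniformly bounded, and $S_k(k-\lfloor ky\rfloor)\le20d^{-2}E_k(y)$. Consequently
$$\frac1k\sum_{t=1}^kS_k(t)\to0. \tag{14}$$
The unknown signs disappear after two steps, because
$$\xi_{n+2t}-\xi_n=(\xi_{n+2t}-\sigma_t\xi_{n+t})+\sigma_t(\xi_{n+t}-\sigma_t\xi_n).$$
This gives $\sum_{k<n\le3k}(\xi_{n+2t}-\xi_n)^2\le4kS_k(t)$. By (14), the sum of $(\xi_n-\xi_{n'})^2$ over all $n,n'\in(k,3k]$ of equal parity is $\mathrm o(k^2)$.

Let $m_0$ and $m_1$ be the means of $\xi_n$ over the even and the odd $n$ in $(k,3k]$. Each class has $k$ elements, so
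$$\sum_{k<n\le3k}(\xi_n-m_{n\bmod2})^2=\mathrm o(k).$$
By (13), $k^{-1}\sum_{k<n\le3k}\xi_n^2\to2$, and hence $m_0^2+m_1^2\to2$. By (14), we can choose an odd $t=t_k\le k$ with $S_k(t)\to0$. The terms $k<n\le2k$ of $S_k(t)$ then show that $m_1-\sigma_tm_0\to0$. Therefore $|m_0|\to1$ and $|m_1|\to1$, and there are signs $\zeta_k,\omega_k$ such that
$$\sum_{k<n\le3k}(\xi_n-\zeta_k\omega_k^n)^2=\mathrm o(k).$$

Two distinct sign patterns differ by 2 on a whole parity class. Comparing the windows for $k$ and $k+1$ shows that $(\zeta_k,\omega_k)$ is eventually constant. Summing over the windows $(3^ik,3^{i+1}k]$, $i\ge0$, gives (8).

**Step 4: the intermediate values.** Fix $\theta\in[0,d]$. Let $\gamma_{i^2}=\sqrt{2(d^2-\theta^2)}\;i^{-3/2}$ for $i\ge2$, and let $\gamma_n=0$ for all other $n$. Take $\alpha_n=\theta/n+\gamma_n$, which lies in $[0,1)$.

We have $\sum_{k<n\le2k}\gamma_n=\mathrm O(k^{-1/4})$. The number of ways to write $g\ge1$ as a difference of two squares is at most its number of divisors, which is $\mathrm O(g^{1/8})$. Hence, uniformly in $g$,
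$$\sum_{n>k}\gamma_n\gamma_{n+g}=\mathrm O\big(g^{1/8}k^{-3/4}(k+g)^{-3/4}\big)=\mathrm O(k^{-11/8}).$$
So $(\gamma_n)$ is negligible. Moreover $k\sum_{n>k}\gamma_n^2\to d^2-\theta^2$ and $k\sum_{n>k}\gamma_n/n\to0$, so $kR_k\to d^2$. By (11) and (12),
$$k\tau_k\to d^2+C(\theta)-\theta^2 .$$
This limit moves continuously from $d^2$ to $C(d)$ as $\theta$ goes from 0 to $d$. ∎

**Remark.** The hypothesis cannot be weakened to $\limsup k\delta_k=d^2$, even if $C(d)$ is replaced by a larger function of $d$. Take $\alpha_1=a\in(0,1)$, take $\alpha_{k+1}=d/\sqrt k$ when $k=2^{2^i}$, and take $\alpha_n=0$ otherwise. Then $\limsup k\delta_k=d^2$. But $u_{0,k}\ge\alpha_1\alpha_{k+1}$ and $v_0\ge(1-a^2)^{-1}$. So (4) gives $\limsup k\tau_k\ge d^2/(1-a^2)$, which is arbitrarily large.

### 3.3 Conclusion

Godet (2007) measures the advantage of the AR($k$) predictor by the ratio $r(k)=(\tau_k-\delta_k)/\tau_k$, which she evaluates numerically for F($d$). Theorem 3.2.1 shows that every process with $\delta_k\sim d^2/k$, $0<d<1/2$, satisfies
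$$\limsup_{k\to\infty}r(k)\le1-\pi d\cot(\pi d).$$
The ratio converges to this bound exactly when (8) holds. This covers every model for which $\alpha_n\sim d/n$ is known, including FARIMA processes (Inoue, 2002, 2008) and ARMA processes driven by fractional Gaussian noise (Chigansky and Kleptsyna, 2025). Among all processes with the same asymptotic optimal error, the standard long-memory models thus lose the most from truncation.

Without convergence of $k\delta_k$ the constant is no longer controlled, but the rate is. It is optimal for $c<1/4$, and for $c\ge1/4$ the worst exponent is that of F($-\sqrt c$). All these results concern known coefficients; we have not studied the error due to their estimation.

## 4 Appendix

### 4.1 Proof of Lemma 3.1.1

By (2), there is an $i_0$ such that $R_i\le p^2/(i+1)$ for $i\ge i_0$. This gives the first inequality in (6).

For $l>i\ge i_0$, put $\Lambda=\sum_{i<n\le l}1/n$. Summation by parts gives
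$$\sum_{i<n\le l}n\alpha_n^2\le(i+1)R_i+\sum_{i<n<l}R_n\le p^2(1+\Lambda).$$
By the Cauchy–Schwarz inequality,
$$\sum_{i<n\le l}|\alpha_n|\le p\sqrt{\Lambda(1+\Lambda)}\le p\Big(\Lambda+\frac12\Big)\le p\log\frac{l+1}{i+1}+\frac{3p}2 .$$
The terms with $n\le i_0$ affect only the constant $K$. ∎

### 4.2 Proof of Lemma 3.1.2

We write $u_{j,t}$ for $u_{j,t}(\beta)$.

**(a)** Consider a chain above $j$ with gap at most $T$. Its pairs with first element at most $j+T$ occupy a subset of $(j,j+2T]$. Its other pairs form a set of pairs $(n,n+g)$ with $n>j+T$ and $1\le g\le T$. These two sets determine the chain. Hence
$$\sum_{t=0}^Tu_{j,t}\le\prod_{j<n\le j+2T}(1+\beta_n)\ \prod_{g=1}^T\prod_{n>j+T}(1+\beta_n\beta_{n+g}).$$
By (6) and the Cauchy–Schwarz inequality, the logarithm of the right side is at most
$$p\log\frac{j+2T+1}{j+1}+K+\frac{TK}{j+T+1}.$$
This proves (a).

**(b)** Take a chain above $j$ with gap $k-j\ge1$, and remove its last pair. What remains is a possibly empty chain with some gap $g<k-j$. The first element of the removed pair exceeds $j+g$, so that pair is $(j+g+s,\,k+s)$ for some $s\ge1$. Therefore
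$$u_{j,k-j}\le\sum_{g=0}^{k-j-1}u_{j,g}\sum_{s\ge1}\beta_{j+g+s}\beta_{k+s}. \tag{15}$$
The inner sum is at most $Kk^{-1/2}(j+1+g)^{-1/2}$. Group the values of $g$ according to $2^i\le(j+1+g)/(j+1)<2^{i+1}$, and apply (a) to each group. Since $p>1/2$,
$$u_{j,k-j}\lesssim k^{-1/2}(j+1)^{-1/2}\sum_{i\ge0:\ 2^i\le k/(j+1)}2^{i(p-1/2)}\lesssim k^{p-1}(j+1)^{-p}.$$

**(c)** For $r\ge0$ put
$$I_r=\{j:2^r\le j+1<2^{r+1}\},\qquad h_r(n)=\sum_{g\ge0}u_{2^r-1,g}\,\beta_{n+g}.$$
Since $u_{j,g}$ is nonincreasing in $j$, (15) gives
$$u_{j,k-j}\le\sum_{s\ge1}h_r(j+s)\beta_{k+s},\qquad j\in I_r,\ j<k. \tag{16}$$
Let $N\ge2^r$. We use Minkowski's inequality, and then apply (a) to the groups $2^iN\le N+g<2^{i+1}N$. Since $p<1/2$,
$$\Big(\sum_{n\ge N}h_r(n)^2\Big)^{1/2}\lesssim\sum_{g\ge0}\frac{u_{2^r-1,g}}{\sqrt{N+g}}\lesssim\sum_{i\ge0}\frac{(2^{i-r}N)^p}{\sqrt{2^iN}}\lesssim\frac{(2^{-r}N)^p}{\sqrt N}. \tag{17}$$

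Consider the matrix $(h_r(j+s))$ with $j\in I_r$ and $2^l\le s<2^{l+1}$. In this block $j+s\ge2^{\max(r,l)}$, and each value of $j+s$ occurs at most $2^{\min(r,l)}$ times. By (17), the Hilbert–Schmidt norm of the block is $\lesssim2^{-\kappa|r-l|}$.

Put $T_l=\sum_{2^l\le s<2^{l+1}}\beta_{k+s}^2$. From (16) and the Cauchy–Schwarz inequality we obtain
$$\sum_{j\in I_r,\ j<k}u_{j,k-j}^2\lesssim\Big(\sum_{l\ge0}2^{-\kappa|r-l|}\sqrt{T_l}\Big)^2\lesssim\sum_{l\ge0}2^{-\kappa|r-l|}T_l .$$
It remains to sum over the $r$ with $2^r\le J$, using
$$\sum_{r:\ 2^r\le J}2^{-\kappa|r-l|}\lesssim\min(1,2^{-l}J)^\kappa .\qquad∎$$

### 4.3 Proof of Lemma 3.2.1

Fix $p\in(d,1/2)$. By Lemma 3.1.1, $|\alpha|$ satisfies $\mathrm H(p)$.

**(a)** The sequence $2|\alpha|$ satisfies $\mathrm H(2p)$, and hence $\mathrm H(1)$. Lemma 3.1.2(b) gives
$$4^m\,|u^{(m)}_{j,k-j}(\alpha)|\le u_{j,k-j}(2|\alpha|)\lesssim\frac1{j+1}.$$
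For $j=\lfloor ky\rfloor$ we have $k/(j+1)\le1/y$, which proves (a).

**(b)** Apply Lemma 3.1.2(c) with $J=\lceil hk\rceil$, and split the sum at $s=\sqrt h\,k$. This gives
$$\int_0^hf_k^2\lesssim k\big(R_k-R_{k+\lfloor\sqrt hk\rfloor}\big)+\Big(\frac J{\sqrt h\,k}\Big)^\kappa kR_k .$$
The upper limit of the right side is at most $d^2(\sqrt h+h^{\kappa/2})$, which tends to zero with $h$.

**(c)** Put $Q_k(i,g)=k\sum_{n>i}\alpha_n\alpha_{n+g}$. Fix $y\in(0,1)$ and $M>1$. We claim that
$$|Q_k(i,g)|\le d^2q(i/k,g/k)+\mathrm o(1), \tag{18}$$
uniformly for $yk/2\le i\le Mk$ and $1\le g\le k$.

By compactness and the continuity of $q$, it suffices to consider sequences along which $i/k\to x>0$ and $g/k\to x'\in[0,1]$. Cut the range $n>i$ into $L$ blocks of length $\lfloor hk\rfloor$ and a remainder. Apply the Cauchy–Schwarz inequality to each piece. Since $nR_n\to d^2$,
$$\limsup|Q_k(i,g)|\le\sum_{l=0}^{L-1}\frac{d^2h}{(x+lh)(x+x'+lh)}+\frac{d^2}{x+Lh}.$$
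Letting $L\to\infty$ and then $h\to0$ proves (18). This settles the case $m=1$, because $f_k^{(1)}(y)=Q_k(j,k-j)$.

For $m\ge2$, we sum over the last pair of the chain first:
$$f_k^{(m)}(y)=\sum_{n:\ n/k\in\Delta_m(y)}\alpha_{n_1}\cdots\alpha_{n_{2m-2}}\;Q_k\big(n_{2m-2},\,k-j-G(n)\big). \tag{19}$$
When $n_{2m-2}>Mk$ we have $|Q_k|\le K/M$. By Lemma 3.1.2(a), these terms contribute $\lesssim y^{-p}/M$ in absolute value.

Let $\mu_k$ be the measure on $[y,M]$ with mass $|\alpha_n|$ at $n/k$, for $yk<n\le Mk$. Its total mass is bounded. By (18), the other terms of (19) contribute at most
$$d^2\int_{\Delta_m(y)}q\big(x_{2m-2},1-y-G(x)\big)\,\mathrm d\mu_k^{\otimes(2m-2)}(x)+\mathrm o(1). \tag{20}$$
For $[x,x']\subset[y,M]$, the Cauchy–Schwarz inequality gives
$$\limsup_k\mu_k([x,x'])\le\Big((x'-x)\,d^2\Big(\frac1x-\frac1{x'}\Big)\Big)^{1/2}\le d\,\frac{x'-x}x .$$
Every weak limit point of $(\mu_k)$ therefore has a density bounded by $d/x$.

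The integrand in (20), extended by zero outside $\Delta_m(y)$, is bounded and is continuous off finitely many hyperplanes. So we may pass to the limit along any weakly convergent subsequence. The upper limit of (20) is thus at most $d^{2m}w_m(y)$. Letting $M\to\infty$ proves (c).

**(d)** Write $\alpha_n=\theta/n+\gamma_n$, and expand $Q_k(i,g)$ in the range of (18). The term containing $\gamma_n\gamma_{n+g}$ tends to zero uniformly, because $(\gamma_n)$ is negligible. Since $n+g\le(1+2/y)n$, the two mixed terms are bounded by a constant depending on $y$ times
$$k\sum_{n>yk/2}\frac{|\gamma_n|}n .$$
This tends to zero, by summation over dyadic windows. The remaining term is a Riemann sum. Hence
$$Q_k(i,g)=\theta^2q(i/k,g/k)+\mathrm o(1)$$
uniformly, which settles the case $m=1$.

For $m\ge2$, note that $\sum_{yk<n\le Mk}|\gamma_n|\to0$. In the terms of (19) with $n_{2m-2}\le Mk$, we may therefore replace each $\alpha_{n_i}$ by $\theta/n_i$, with a total error $\mathrm o(1)$. The resulting Riemann sum converges to $\theta^{2m}$ times the integral defining $w_m(y)$, restricted to $x_{2m-2}\le M$. The other terms contribute $\lesssim y^{-p}/M$, as before. Letting $M\to\infty$ completes the proof. ∎

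## References

Bloomfield, P. (1985). On series representations for linear predictors. *Ann. Probab.*, 13, 226–233.

Bondon, P. and Palma, W. (2007). A class of antipersistent processes. *J. Time Ser. Anal.*, 28, 261–273.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd edition. Springer.

Chigansky, P. and Kleptsyna, M. (2025). Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562.

Damanik, D. (2006). Verblunsky coefficients with Coulomb-type decay. *J. Approx. Theory*, 139, 257–268.

Godet, F. (2007). Linear prediction of long-range dependent time series. arXiv:math/0702485.

Golinskii, L., Kheifets, A., Peherstorfer, F. and Yuditskii, P. (2011). Scattering theory for CMV matrices: uniqueness, Helson–Szegő and strong Szegő theorems. *Integral Equations Operator Theory*, 69, 479–508.

Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51, 107–138.

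Hosking, J. R. M. (1981). Fractional differencing. *Biometrika*, 68, 165–176.

Ibragimov, I. A. and Solev, V. N. (1968). The asymptotic behavior of the prediction error of a stationary sequence with a spectral density of special type. *Theory Probab. Appl.*, 13, 703–707.

Inoue, A. (2002). Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes. *Ann. Appl. Probab.*, 12, 1471–1491.

Inoue, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. *Probab. Theory Related Fields*, 140, 523–551.

Palma, W. (2007). *Long-Memory Time Series: Theory and Methods*. Wiley.

Simon, B. (2003). The Golinskii–Ibragimov method and a theorem of Damanik and Killip. *Int. Math. Res. Not.*, 2003, 1973–1986.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society.

Tao, T. and Thiele, C. (2012). Nonlinear Fourier analysis. arXiv:1201.5129.

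Wiener, N. and Masani, P. (1958). The prediction theory of multivariate stochastic processes, II. *Acta Math.*, 99, 93–137.
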